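# Sharp Tail Bounds for Overnight GARCH-Itô Models under a Growth Condition on the Volatility Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the overnight GARCH-Itô (OGI) model of Kim, Shin and Wang, the spot variance $\sigma_t^2$ moves continuously through the night and equals $c+\beta R^2$ at the open, where $R$ is the martingale part of the overnight log-return. We ask how light the conditional tail of $R$ can be in any square-integrable model with this opening equation. We assume that the drift of $\sigma_t^2$ is bounded above by a function of $\sigma_t^2$ that grows like $\kappa\sigma_t^{2q}$. Leverage and the volatility of volatility are unrestricted.

For $1<q\le2$ we find the lightest tail on the logarithmic scale, with its exact constant. It is of Weibull type with exponent $2q-2$ when $q<2$, and it is still heavier than Gaussian when $q=2$. For $q=1$ it is of lognormal type. The OGI model attains the best constant among models with its drift growth whose returns are unbounded above throughout the night.

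The case $q=3/2$ is critical for prices. With a driftless log-price, the expected opening price must be infinite if $\kappa<2\sqrt\beta$. The risk-neutral price must be a strict local martingale if $\kappa<\sqrt\beta/2$. An explicit modification of the OGI model shows that both constants are sharp.

## 1 Introduction

Risk measurement and option valuation depend on the tails of returns as well as on their variances. GARCH models (Engle, 1982; Bollerslev, 1986) separate these two features: the recursion fixes the conditional variance, and the innovation law may be chosen freely. This freedom is useful for the close-to-open period, whose returns have different tails from those of the trading period (Blanc et al., 2014; Linton and Wu, 2020; Chen et al., 2026).

High-frequency data are usually described by Itô processes. GARCH-Itô models connect the two descriptions through a diffusion whose spot variance satisfies a GARCH recursion at the low-frequency dates (Kim and Wang, 2016; Song et al., 2021). Kim, Shin and Wang (2023), henceforth KSW, extended this approach to the whole day. In their overnight GARCH-Itô (OGI) model, the squared overnight return enters the opening spot variance, and the volatility path is continuous. Their construction shows that a diffusion with this GARCH structure exists, but it also fixes the law of the overnight return. It leaves open whether a better construction could give Gaussian overnight returns, a price with a finite mean, or a price that is a true martingale.

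Such questions are well understood when the volatility equation is specified. Sin (1998), Andersen and Piterbarg (2007), and Lions and Musiela (2007) studied moment explosions and the martingale property in stochastic volatility models. Mijatović and Urusov (2012) gave a complete criterion for the martingale property in the time-homogeneous one-dimensional case. Guyon et al. (2026) treated Volterra and path-dependent models. Carr and Willems (2019) and Sepp and Rakhmonov (2026) found sharp conditions under which quadratic mean reversion restores the martingale property.

For the OGI equation itself, this literature leads one to expect heavy tails and a loss of the martingale property. It does not say whether another equation with the same opening value could avoid them. That requires a bound over all dynamics compatible with a terminal constraint, and we know of no earlier result of this kind.

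In this paper, we prove such bounds and construct models that attain them. We consider square-integrable models whose opening spot variance is $c+\beta R^2$ and whose variance drift is at most of order $\kappa\sigma_t^{2q}$. Conditionally on the close, the lightest tails are as follows.

| Growth of the drift | Largest possible $-\log \mathbb P(R>x)$ as $x\to\infty$ |
|---|---|
| $q=1$ | $(\log x)^2/(2\Lambda)$ |
| $1<q<2$ | $\kappa(q-1)\beta^{q-2}J_{q-1}\,x^{2q-2}$ |
| $q=3/2$ | $\kappa x/(2\sqrt\beta)$ |
| $q=2$ | $\kappa x^2/(4\log x)$ |

Here $\Lambda$ is explicit, and $J_{q-1}$ is the value of a one-dimensional variational problem. The constant in the first row requires a restriction on $\beta$ and a nondegeneracy condition, both of which the OGI model satisfies. At $q=3/2$ we also find three critical values of $\kappa$. They govern the finiteness of the expected price, the martingale property, and the existence of models driven by raw returns whose drift is proportional to the variance.

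The proofs adapt several known ideas. We first turn the opening equation into a pathwise lower bound on the volatility, in the spirit of comparison theorems for backward equations (El Karoui et al., 1997). We then pass to the return through convex test functions, as in Hajek (1985) and El Karoui et al. (1998). The resulting exponent is an action of the type in Freidlin and Wentzell (1998); see Bally et al. (2011) for related lower bounds for Itô processes. The link between the martingale property and explosion follows Sin (1998).

Section 2 defines the class of models and a damped version of the OGI model. Section 3 gives the tail bounds, Section 4 gives the consequences for prices, and Section 5 concludes. All proofs are in the Appendix.

## 2 Overnight models with a given drift growth

### 2.1 A class of models

We study one night, conditionally on the information at the close. The close is at time $0$ and the open is at time $T=1-\lambda$, where $\lambda$ is the length of the trading period. The filtration $(\mathcal F_t)$ satisfies the usual conditions, and $\mathcal F_0$ is trivial. Write
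$$V_t=\sigma_t^2,\qquad X_t=\int_0^t\sigma_u\,dB_u,\qquad R=X_T.$$
Thus $R$ is the overnight log-return net of its drift, which is the innovation used by KSW.

With positive parameters and $V_0>0$, the overnight part of Definition 1 in KSW reads
$$V_t=a_0(t)+\beta X_t^2+\nu_LT^{-2}(T-t)W_t^2,\qquad \beta=\beta_L/T. \tag{2.1}$$
Here $W$ is a Brownian motion. The function $a_0$ is a polynomial that is known at the close and is positive on $[0,T]$. It satisfies $a_0(0)=V_0$ and $a_0(T)=c$, where $c=\omega_L+\gamma_LV_0$.

We keep the opening value of (2.1) and discard its form. Throughout, $T$, $c$ and $\beta$ are fixed positive constants.

**Definition 1.** Let $q\ge1$ and $\kappa>0$. A pair $(X,V)$ belongs to $\mathcal M_q(\kappa)$ if the following conditions hold.

1. $V$ is nonnegative, adapted and càdlàg, with $\mathbb E\int_0^TV_t\,dt<\infty$. The process $X$ is a continuous martingale with $X_0=0$ and $\langle X\rangle_t=\int_0^tV_u\,du$.
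2. $V_T=c+\beta R^2$.
3. There is a continuous function $b$ on $[0,\infty)$ with $\limsup_{v\to\infty}b(v)/v^q\le\kappa$ such that
$$V_t=V_0+\int_0^tb(V_u)\,du+M_t-A_t,$$
where $M$ is a local martingale, $A$ is adapted and nondecreasing, and $M_0=A_0=0$.

Condition 3 bounds the drift from above only. The local martingale $M$ may jump and may depend on $X$ in any way, and no Markov property is assumed. The affine and mean-reverting drifts of the usual one-factor models correspond to $q=1$. Note that
$$\mathcal M_q(\kappa)\subset\mathcal M_{q'}(\kappa')\quad\text{for all }q'>q\text{ and }\kappa'>0. \tag{2.2}$$
By Itô's formula, the drift of (2.1) is $a_0'(t)+\beta V_t+\nu_LT^{-2}(T-t-W_t^2)$. Hence the OGI model belongs to $\mathcal M_1(\beta)$.

### 2.2 A damped OGI model

For $q>1$, put $r=q-1$ and
$$w(s,x)=\big\{(\beta x^2)^{-r}+\kappa rs\big\}^{-1/r},\qquad w(s,0)=0. \tag{2.3}$$
This is the level from which the solution of $v'=\kappa v^q$ reaches $\beta x^2$ in time $s$. It increases in $|x|$ and decreases in $s$.

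**Definition 2.** Let $a$ be a positive $C^1$ function on $[0,T]$ with $a(T)=c$. The *damped OGI model* with parameters $(q,\kappa)$ is
$$dX_t=\sqrt{V_t}\,dB_t,\qquad V_t=a(t)+w(T-t,X_t).$$

For $q=3/2$, the term $\beta X_t^2$ in (2.1) is replaced by
$$\frac{\beta X_t^2}{\{1+\kappa\sqrt\beta\,(T-t)|X_t|/2\}^2}.$$
The damping disappears at the open.

**Proposition 1.** *The damped OGI model has a unique strong solution. It belongs to $\mathcal M_q(\kappa)$, the process $V$ is continuous and positive, and $R$ has moments of all orders. For any $v,h>0$, the function $a$ can be chosen, measurably in $(v,c,h)$, so that $V_0=v$ and $\mathbb E\int_0^TV_t\,dt=h$.*

**Remark 1.** The night enters the GARCH equations in Theorem 1(a) of KSW only through the opening equation and the conditional mean of the overnight integrated variance. By Proposition 1, each night of the OGI process can be replaced by a damped night that preserves both. The spot variance remains continuous, and those GARCH equations hold with the same coefficients. We make no claim about the stationarity and moment assumptions in their estimation theory.

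## 3 The lightest overnight tails

To state bounds that hold at every large $x$, we use the following condition.

**Assumption 1.** $\mathbb E R_+^N<\infty$ for every $N$, where $R_+=\max(R,0)$.

This excludes only models with heavier tails than those below. If it fails, then $\mathbb P(R>x)$ exceeds a fixed negative power of $x$ along a sequence. All lower bounds in this section then hold with $\limsup$ in place of $\liminf$.

### 3.1 Linear drift

When $\beta(1-e^{-\kappa T})<\kappa$, define
$$g(t)=\frac{\beta e^{-\kappa(T-t)}}{1-\beta(1-e^{-\kappa(T-t)})/\kappa},\qquad 
\Lambda=\int_0^Tg(t)\,dt=-\log\Big\{1-\frac{\beta(1-e^{-\kappa T})}{\kappa}\Big\}. \tag{3.1}$$

**Theorem 1.**

*(a) Every model in $\mathcal M_1(\kappa)$ that satisfies Assumption 1 has*
$$\liminf_{x\to\infty}\frac{\log\mathbb P(R>x)}{(\log x)^2}>-\infty.$$

*(b) Suppose in addition that $\beta(1-e^{-\kappa T})<\kappa$ and that $X_t$ is unbounded above for every $t\in(0,T]$. Then*
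$$\liminf_{x\to\infty}\frac{\log\mathbb P(R>x)}{(\log x)^2}\ge-\frac1{2\Lambda}.$$

*(c) If $\beta(1-e^{-\kappa T})<\kappa$, the model $V_t=c+g(t)X_t^2$ satisfies the assumptions of (b) and attains the bound as a limit. For $\kappa=\beta$ we have $\Lambda=\beta_L$, and the same is true of the OGI model (2.1).*

The OGI overnight log-return therefore has the tail $\exp\{-(1+o(1))(\log x)^2/(2\beta_L)\}$. Among the models in (b) with $\kappa=\beta$, no choice of leverage or volatility noise improves this constant. A larger linear drift can improve the constant, but not the order.

### 3.2 Superlinear drift

For $0<r<1$, define
$$\mathcal J(y)=\frac12\int_0^\infty y'(\tau)^2\big\{y(\tau)^{-2r}+\tau\big\}^{1/r}d\tau,\qquad J_r=\inf_y\mathcal J(y). \tag{3.2}$$
The infimum is over positive, nonincreasing, absolutely continuous functions with $y(0)=1$ and $y(\infty)=0$.

**Theorem 2.** *Let $1<q\le2$ and $r=q-1$, and put*
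$$\Psi(x)=\begin{cases}\kappa r\beta^{r-1}J_r\,x^{2r},&1<q<2,\\[2pt] \kappa x^2/(4\log x),&q=2.\end{cases}$$

*(a) For $0<r<1$ we have $0<J_r<\infty$. Moreover, $J_{1/2}=1$.*

*(b) Every model in $\mathcal M_q(\kappa)$ that satisfies Assumption 1 has*
$$\liminf_{x\to\infty}\frac{\log\mathbb P(R>x)}{\Psi(x)}\ge-1.$$

*(c) Every damped OGI model with parameters $(q,\kappa)$ has $\log\mathbb P(R>x)\sim-\Psi(x)$.*

**Remark 2.** By Theorem 2(b) and (2.2), no model with $q\le2$ has a Gaussian overnight return. For $q>2$, the damped model satisfies
$$\langle X\rangle_T\le\int_0^T\big\{a(s)+(\kappa rs)^{-1/r}\big\}\,ds<\infty,$$
so its return is sub-Gaussian. Thus sub-Gaussian returns are possible exactly when $q>2$.

**Remark 3.** The function $\Psi$ does not depend on $T$ or $c$. By Proposition 1, it remains optimal when the closing spot variance and the conditional variance of the return are also prescribed.

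## 4 Consequences for prices

When the log-price has no drift, as in the estimation theory of KSW, the gross overnight return is $e^R$. When its drift is $-V_t/2$, the price relative to the close is the positive local martingale
$$S_t=\exp\{X_t-\langle X\rangle_t/2\}.$$
This is the risk-neutral version of the model with a zero interest rate.

**Theorem 3.** *Let $q=3/2$.*

*(a) If $\kappa<2\sqrt\beta$, every model in $\mathcal M_{3/2}(\kappa)$ has $\mathbb Ee^R=\infty$. If $\kappa>2\sqrt\beta$, the damped OGI model has $\mathbb Ee^R<\infty$.*

*(b) If $\kappa<\sqrt\beta/2$, then for every model in $\mathcal M_{3/2}(\kappa)$, no probability measure equivalent to $\mathbb P$ makes $S$ a martingale on $[0,T]$. In particular, $\mathbb ES_T<1$. If $\kappa>\sqrt\beta/2$, then $S$ is a martingale in the damped OGI model.*

By (2.2), both negative conclusions hold for every model with $q<3/2$, including the OGI model. The inequality $\mathbb ES_T<1$ is a price bubble in the sense of Cox and Hobson (2005). Theorem 3 and Remark 1 show that a sufficiently large cubic drift removes the overnight bubble without changing the GARCH equations.

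**Remark 4.** A drift of order $\sigma^3$ for $\sigma^2$ corresponds to a drift of order $\sigma^2$ for $\sigma$. This is the order in Carr and Willems (2019), but the sign is opposite. There, a negative drift keeps the volatility down. Here, the terminal value is prescribed, and a positive drift allows the volatility to stay low until shortly before the open.

For linear drift, the opening equation itself is not needed. It is enough that the squared overnight return enters the forecast of the next day's integrated variance.

**Corollary 1.** *Let $V$ be nonnegative, adapted and càdlàg on $[0,T+\lambda]$. Assume condition 1 of Definition 1, and assume condition 3 on $[0,T+\lambda]$ with $q=1$. Suppose that $R$ is unbounded above and that, for some $\beta_*>0$,*
$$\mathbb E\Big[\int_T^{T+\lambda}V_t\,dt\,\Big|\,\mathcal F_T\Big]\ge\beta_*R^2. \tag{4.1}$$
*Then $\mathbb Ee^R=\infty$, and no equivalent probability measure makes $S$ a martingale on $[0,T]$. Under Assumption 1, the conclusion of Theorem 1(a) also holds.*

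When the GARCH coefficients are positive, Theorem 1(a) of KSW implies (4.1) with $\beta_*=\lambda\beta_H^g/(1-\lambda)$. The corollary therefore applies to any diffusion that reproduces their low-frequency model with a linearly bounded variance drift and an overnight return unbounded above.

One might try to avoid the bubble by putting the raw log-return, including its drift, into the opening equation. The next theorem shows that this meets a stronger obstruction.

**Theorem 4.** *Let $\mu\ne0$ be a constant and $Y_t=X_t+\mu\langle X\rangle_t$. Consider pairs $(X,V)$ that satisfy conditions 1 and 3 of Definition 1 with $q=3/2$, together with*
$$V_T=c+\beta Y_T^2.$$
*No such pair exists if $\kappa<2|\mu|\sqrt\beta$. One exists, with $V$ continuous and positive, if $\kappa>2|\mu|\sqrt\beta$.*

The risk-neutral case is $\mu=-1/2$, for which the critical value is $\sqrt\beta$. With a linearly bounded variance drift, there is no such model for any $\mu\neq0$.

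## 5 Conclusion

We determined the lightest overnight tail compatible with the OGI opening equation when the variance drift is bounded by a power of the variance of order at most two. The OGI model is optimal among nondegenerate models with its drift growth, and its lognormal-type tail cannot be removed with any linear bound. Cubic growth in $\sigma$ is the threshold for a finite expected price and for the martingale property. Sub-Gaussian returns require more than quartic growth.

The results have three limitations. First, Theorems 3 and 4 do not cover the critical values of $\kappa$ themselves. Second, the tail bounds are asymptotic, and we do not quantify $1-\mathbb ES_T$, which may be very small at realistic parameter values. Third, condition 3 excludes a scheduled upward jump of the volatility at the open, as well as drifts that no function of the spot variance bounds. With a scheduled jump, Gaussian overnight returns are immediate, but the continuity of the OGI model is lost.

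## Appendix: Proofs

We write $s=T-t$ for the time left until the open. The letter $C$ denotes constants that may change from line to line.

A process *has drift at most* $f_t$ if, after subtracting its initial value and $\int f_t\,dt$, it is a local martingale minus an adapted nondecreasing process. We use three standard facts, also in their conditional forms.

- **(F1)** Let $U$ have drift at most $f_t$, and let $\phi(t,u)$ be $C^{1,2}$, nondecreasing and concave in $u$. Then $\phi(t,U_t)$ has drift at most $\partial_t\phi+f_t\,\partial_u\phi$. Indeed, the second-order and jump terms in Itô's formula are nonpositive.
- **(F2)** A process with an integrable initial value and drift at most zero is a supermartingale if it is bounded below by an integrable random variable.
- **(F3)** Let $Z$ be a continuous local martingale with $Z_0=0$. The probability that $|Z_t|\ge d$ and $\langle Z\rangle_t\le v$ for some $t$ is at most $\min\{v/d^2,\,2e^{-d^2/(2v)}\}$.

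We prove the lower bounds in Theorems 1 and 2, and the negative parts of Theorem 3, with condition 2 replaced by
$$V_T\ge\beta R^2-1\quad\text{and}\quad R\text{ is unbounded above}. \tag{A.1}$$
Lemma 2(a) shows that every model in Definition 1 satisfies (A.1).

### A.1 Two basic lemmas

**Lemma 1.** *Assume condition 1. Let $y$ be absolutely continuous on $[t_0,t_1]\subset[0,T]$, and let $m$ be a positive measurable function. Suppose that, for almost every $t$, we have $V_t\ge m(t)$ a.s. on $\{X_t>y(t)\}$. Suppose also that the action*
$$\mathcal A=\int_{t_0}^{t_1}\frac{y'(t)^2}{2m(t)}\,dt$$
*is finite. Then, for every integer $N\ge3$,*
$$\mathbb E\,(X_{t_1}-y(t_1))_+^N\ \ge\ e^{-N\mathcal A/(N-1)}\ \mathbb E\,(X_{t_0}-y(t_0))_+^N .$$

**Proof.** We may assume that the left side is finite. By Doob's inequality, $\sup_{t\le t_1}(X_t)_+$ is then in $L^N$. Put
$$\xi_t=(X_t-y(t))_+,\qquad \Phi(t)=\frac N{N-1}\int_{t_0}^t\frac{y'^2}{2m}.$$
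By Itô's formula, the drift of $e^{\Phi}\xi^N$ is
$$e^\Phi\xi^{N-2}\Big\{\Phi'\xi^2-Ny'\xi+\frac{N(N-1)}2V\Big\}\ \ge\ e^\Phi\xi^{N-2}\,\frac{N\{y'\xi-(N-1)m\}^2}{2(N-1)m}\ \ge\ 0.$$
Thus $e^\Phi\xi^N$ is a local submartingale with an integrable supremum, and hence a submartingale. ∎

We apply the lemma as follows. Fix $t_0<T$ and $y_0$ with $\mathbb P(X_{t_0}>y_0)>0$. Suppose that, for each large $x$, there is a path as in Lemma 1 from $(t_0,y_0)$ to $(T,x)$ with action at most $\mathcal A_x$, where $\mathcal A_x\to\infty$. Hölder's inequality gives
$$\mathbb E(R-x)_+^N\le(\mathbb ER_+^{N^2})^{1/N}\,\mathbb P(R>x)^{1-1/N}.$$
Under Assumption 1, it follows that $\log\mathbb P(R>x)\ge-\{N/(N-1)\}^2\mathcal A_x-C_N$. Since $N$ is arbitrary,
$$\liminf_{x\to\infty}\frac{\log\mathbb P(R>x)}{\mathcal A_x}\ge-1. \tag{A.2}$$

**Lemma 2.** *Assume conditions 1 and 3 with $q>1$.*

*(a) If $V_T\ge c$, then $X_t$ is unbounded above for all $t\le T$ sufficiently close to $T$.*

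*(b) Under (A.1), for every $\varepsilon\in(0,1)$ there are $s_0\in(0,T)$ and $x_0\ge1$ such that, for $0<s\le s_0$,*
$$V_t\ge(1-\varepsilon)\,w(s,X_t)\quad\text{a.s. on }\{X_t\ge x_0\}.$$

*(c) The conclusion of (a) also holds under (A.1).*

Condition 3 with $q=1$ implies condition 3 with every $q>1$, so (a) and (c) also hold for $q=1$.

**Proof.** Fix $\kappa'>\kappa$, and choose $D\ge1$ with $b(v)\le\kappa'(v+D)^q$ for all $v\geq0$. Then $U=V+D$ has drift at most $\kappa'U^q$. Let
$$\phi_s(v)=(v^{-r}+\kappa'rs)^{-1/r},\qquad\phi_s(0)=0.$$
We have $\partial_s\phi=-\kappa'\phi^q$ and $\partial_v\phi=(\phi/v)^q$. Since $\phi/v$ is nonincreasing in $v$, the function $\phi_s$ is increasing and concave. By (F1) and (F2), conditionally on $\mathcal F_t$,
$$\phi_{u-t}(U_u),\quad t\le u\le T,\quad\text{is a nonnegative supermartingale that starts at }U_t. \tag{A.3}$$

(a) By (A.3), $U_t\ge\phi_s(c+D)$, and the right side tends to $c+D$ as $s\to0$. Hence $V_t\ge c/2$ on some interval $[t_0,T]$. Choose $y_0$ with $\mathbb P(X_{t_0}>y_0)>0$. Lemma 1, with $m=c/2$ and a linear path, gives $\mathbb P(X_t>x)>0$ for every $t\in(t_0,T]$ and every $x$.

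(b) Fix $\eta\in(0,1)$ and $s<(1-\eta)^3/\beta$, and put $\ell=\phi_s(\eta^2\beta X_t^2)$. We claim that $U_t\ge\eta\ell$ a.s.

On the event $\{U_t<\eta\ell\}$ we have $X_t\neq0$. On this event, the maximal inequality for (A.3) shows that, with conditional probability at least $1-\eta$,
$$\phi_s(U_u)\le\phi_{u-t}(U_u)<\ell\quad\text{for all }u\in[t,T].$$
When this happens, $U_u<\eta^2\beta X_t^2$ throughout $[t,T]$. Since $U_T\ge\beta R^2$, we then have
$$|X_T-X_t|\ge(1-\eta)|X_t|\quad\text{and}\quad\langle X\rangle_T-\langle X\rangle_t\le s\beta X_t^2.$$
By (F3), this has conditional probability at most $s\beta/(1-\eta)^2<1-\eta$. Hence $\{U_t<\eta\ell\}$ is a null event, as claimed.

Comparing $\phi_s$ with (2.3), we obtain
$$V_t\ge\eta^3(\kappa/\kappa')^{1/r}\,w(s,X_t)-D.$$
Choose $\eta$ and $\kappa'$ so that the factor in front of $w$ exceeds $1-\varepsilon/2$. Then choose $s_0$ small and $x_0$ large, so that $\varepsilon\, w(s_0,x_0)/2\ge D$. The monotonicity of $w$ gives (b).

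(c) Apply (b) with $\varepsilon=1/2$. Since $\mathbb P(R>x_0)>0$ and $X$ is continuous, $\mathbb P(X_{t_0}>x_0)>0$ for some $t_0\in[T-s_0,T)$. Now use Lemma 1 with $m=w(s_0,x_0)/2$ and increasing linear paths that start at $(t_0,x_0)$. ∎

### A.2 Proof of Proposition 1

Put $z=\kappa rs(\beta x^2)^r$, so that $w=\beta x^2(1+z)^{-1/r}$. The function $w$ is $C^{1,2}$, and
$$-w_s=\kappa w^q,\qquad w_x=\frac{2\beta x}{(1+z)^{1+1/r}},\qquad w_{xx}=\frac{2\beta}{(1+z)^{1+1/r}}\Big\{1-\frac{2qz}{1+z}\Big\}\le2\beta. \tag{A.4}$$
In particular, $|w_x|\le2\sqrt{\beta w}$, so $\sqrt{a+w}$ is $\sqrt\beta$-Lipschitz in $x$. This gives strong existence, uniqueness and all moments. The drift of $V$ is
$$a'+\kappa w^q+\tfrac12w_{xx}V\le\max a'+\kappa V^q+\beta V,$$
and $V_T=c+\beta R^2$. Hence the model belongs to $\mathcal M_q(\kappa)$.

For $\theta\in\mathbb R$, take $a_\theta(t)=\{v+(c-v)t/T\}e^{\theta t(T-t)}$. Since $0\le w\le\beta x^2$, Gronwall's inequality gives
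$$\int_0^Ta_\theta\,dt\le\mathbb E\int_0^TV_t\,dt=\mathbb ER^2\le e^{\beta T}\int_0^Ta_\theta\,dt.$$
Thus $\mathbb ER^2$ tends to $0$ as $\theta\to-\infty$ and to $\infty$ as $\theta\to\infty$. It is continuous in $(\theta,v,c)$ by the $L^2$ stability of Lipschitz equations. The smallest $\theta$ with $\mathbb ER^2=h$ therefore exists and is a Borel function of $(v,c,h)$. ∎

### A.3 Proof of Theorem 1

**Parts (a) and (b).** Fix $\kappa'>\kappa$ and $K>0$ with $b(v)\le\kappa'v+K$. Let $\tilde g$ be the function in (3.1) with $\kappa'$ in place of $\kappa$. Choose $t_0<T$ such that $\tilde g$ is finite and positive on $[t_0,T]$ and $X_{t_0}$ is unbounded above. By Lemma 2(c), every $t_0$ close to $T$ will do. Under the assumptions of (b), every $t_0\in(0,T)$ will do.

Since $\tilde g'=\kappa'\tilde g-\tilde g^2$, the process $V_t/\tilde g(t)-X_t^2$ has drift at most $K/\tilde g(t)$ on $[t_0,T]$. It is bounded below by $-\sup_tX_t^2$, and its terminal value is at least $-1/\beta$. By (F2),
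$$V_t\ge\tilde g(t)(X_t^2-C),\qquad t_0\le t\le T.$$

Fix $\varepsilon\in(0,1)$ and $y_0>0$ with $\varepsilon y_0^2\ge C$. Put $G(t)=\int_{t_0}^t\tilde g$. For $x>y_0$, Lemma 1 applies with
$$y(t)=y_0(x/y_0)^{G(t)/G(T)},\qquad m(t)=(1-\varepsilon)\tilde g(t)y(t)^2.$$
The action equals $\{\log(x/y_0)\}^2/\{2(1-\varepsilon)G(T)\}$, so (A.2) gives (a). For (b), let $\varepsilon\downarrow0$, $t_0\downarrow0$ and $\kappa'\downarrow\kappa$, so that $G(T)\to\Lambda$.

**Part (c).** The drift of $V_t=c+g(t)X_t^2$ is $\kappa V_t-c\{\kappa-g(t)\}$, so this model satisfies condition 3. When $\kappa=\beta$, we have $g\equiv\beta$ and $\Lambda=\beta T=\beta_L$.

Both models in (c) have the form $V_t=g(t)X_t^2+\zeta_t$. Here $\zeta$ is bounded below by a positive constant, and $\sup_t\mathbb E\zeta_t^{p/2}\le(Cp)^{p/2}$ for $p\ge2$. Lemma 1 with a constant $m$ shows that $X_t$ is unbounded above for every $t>0$.

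For $\varepsilon>0$ we have $|x|^{p-2}\zeta\le\varepsilon|x|^p+\varepsilon^{1-p/2}\zeta^{p/2}$. Itô's formula for $|X|^p$, localization and Gronwall's inequality therefore give
$$\mathbb E|R|^p\le \tfrac12p^2T\,\varepsilon^{1-p/2}(Cp)^{p/2}\exp\{p^2(\Lambda+\varepsilon T)/2\}.$$
In particular, Assumption 1 holds. Markov's inequality with $p=\log x/(\Lambda+\varepsilon T)$ yields
$$\log\mathbb P(R>x)\le-\frac{(1+o(1))(\log x)^2}{2(\Lambda+\varepsilon T)}.$$
Let $\varepsilon\downarrow0$ and combine this with (b). ∎

### A.4 Proof of Theorem 2

Let $J_r(\delta)$ be the infimum in (3.2) when the condition $y(\infty)=0$ is relaxed to $y(\infty)\le\delta$.

**Lemma 3.** *Let $0<r<1$.*

*(a) $(1-r)/(2r)\le J_r<\infty$, and $J_{1/2}=1$.*

*(b) The infimum $J_r$ is unchanged if we require $y(\tau)=\tau^{-1/(2r)}$ for all large $\tau$.*

*(c) $J_r(\delta)\to J_r$ as $\delta\downarrow0$.*

**Proof.** Let $\mathcal J_u(y)$ be the part of $\mathcal J(y)$ that comes from $[u,\infty)$. Since $y\le1$, the Cauchy–Schwarz inequality gives
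$$\{y(u)-y(\infty)\}^2\le\frac{2r}{1-r}\,(1+u)^{1-1/r}\,\mathcal J_u(y). \tag{A.5}$$

(a) Taking $u=0$ gives the lower bound. The path $(1+\tau)^{-1/(2r)}$ has finite cost. For $r=1/2$,
$$-\frac d{d\tau}\Big(y+\frac{\tau y^2}2\Big)=y\,|y'|\Big(\frac1y+\tau\Big)-\frac{y^2}2\le\frac12y'^2\Big(\frac1y+\tau\Big)^2.$$
If $\mathcal J(y)<\infty$, then $\tau y(\tau)^2\to0$ by (A.5), and integration gives $\mathcal J(y)\ge1$. Equality holds when $|y'|(1/y+\tau)=y$. This equation is solved by the path defined by $\tau=y^{-1}\log(1/y)$, along which $\tau y^2\to0$.

(b) Put $y_*(\tau)=\tau^{-1/(2r)}$. Following $y_*$ beyond time $2u$ costs $C/u$. Take an admissible path $y$ of finite cost, and keep it on $[0,u]$.

If $y(u)\le y_*(2u)$, hold the path constant until it meets $y_*$, and then follow $y_*$. Otherwise, join $(u,y(u))$ linearly to $(2u,y_*(2u))$, and then follow $y_*$. On the linear piece the weight in (3.2) is at most $(4u)^{1/r}$. That piece therefore costs at most $Cy(u)^2u^{1/r-1}\le C\mathcal J_u(y)$, by (A.5). In both cases the added cost tends to zero as $u\to\infty$.

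(c) Clearly $J_r(\delta)\le J_r$. Take $\delta_n\downarrow0$ and paths $y_n$ with $y_n(\infty)\le\delta_n$ and $\mathcal J(y_n)\le J_r(\delta_n)+1/n$. With $\ell_n=-\log y_n$,
$$\mathcal J(y_n)=\frac12\int_0^\infty\ell_n'^2\,(1+\tau e^{-2r\ell_n})^{1/r}\,d\tau.$$
Hence $\ell_n'$ is bounded in $L^2$. Along a subsequence, $\ell_n\to\ell$ locally uniformly and $\ell_n'\to\ell'$ weakly. The weights converge locally uniformly, so $y=e^{-\ell}$ satisfies $\mathcal J(y)\le\liminf_n\mathcal J(y_n)$. By (A.5),
$$y_n(u)\le\delta_n+C(1+u)^{(1-1/r)/2},$$
so $y(\infty)=0$. Therefore $J_r\le\lim_nJ_r(\delta_n)$. ∎

Lemma 3(a) proves Theorem 2(a). For $r<1$ we also need a scaling identity. Let $\Gamma=\kappa r\beta^rx^{2r}$ and $\bar y(s)=x\,y(\Gamma s)$. A change of variables gives
$$\int_0^\infty\frac{\bar y'(s)^2}{2w(s,\bar y(s))}\,ds=\kappa r\beta^{r-1}x^{2r}\mathcal J(y). \tag{A.6}$$

**Part (b) for $q<2$.** Fix $\varepsilon\in(0,1)$, and take $s_0$ and $x_0$ from Lemma 2(b). Decrease $s_0$ until $X_{T-s_0}$ is unbounded above and
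$$y_0:=(\kappa r\beta^rs_0)^{-1/(2r)}\ge x_0.$$
Take $y$ as in Lemma 3(b), with $\mathcal J(y)\le J_r+\varepsilon$. For all large $x$, the path $t\mapsto\bar y(T-t)$ increases from $y_0$ at time $T-s_0$ to $x$ at time $T$.

Since $w$ increases in $|x|$, Lemma 1 applies with $m=(1-\varepsilon)w(s,\bar y(s))$. By (A.6), the action is at most
$$\kappa r\beta^{r-1}x^{2r}\,\frac{J_r+\varepsilon}{1-\varepsilon}.$$
Apply (A.2) and let $\varepsilon\downarrow0$.

**Part (c) for $q<2$.** By (b) and Proposition 1, only the upper bound on the tail remains. Fix an integer $n$ and put $\Delta=x/n$ and $\bar a=\max a$. Let $T_j$ be the first time at which $|X|=j\Delta$, with $T_0=0$. On $\{T_j\le T\}$, define
$$Q_j=\langle X\rangle_{T_j}-\langle X\rangle_{T_{j-1}},\qquad H_j=\int_{T_{j-1}}^{T_j}w(T-t,j\Delta)\,dt,\qquad \xi_j=\frac{\Delta^2}{2Q_j}.$$
Then $Q_j\le\bar aT+H_j$. By (F3), $\mathbb P(T_j\le T,\ \xi_j\ge u\mid\mathcal F_{T_{j-1}})\le2e^{-u}$. Successive conditioning gives, for $0<\theta<1$,
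$$\mathbb E\Big[\exp\Big(\theta\sum_{j=1}^n\xi_j\Big);\,T_n\le T\Big]\le\Big(\frac2{1-\theta}\Big)^n. \tag{A.7}$$

On $\{T_n\le T\}$, construct a path on $(-\infty,T]$ as follows. It equals $\Delta$ before time $0$. During $[T_{j-1},T_j]$ it rises from $j\Delta$ to $(j+1)\Delta$ at speed $\Delta\,w(T-t,j\Delta)/H_j$. After $T_n$ it is constant.

By the monotonicity of $w$, the integral on the left of (A.6) for this path is at most $\sum_j\Delta^2/(2H_j)$. Applying (A.6) with the terminal value $(n+1)\Delta\ge x$, we obtain
$$\sum_{j=1}^n\frac{\Delta^2}{2H_j}\ge I_nx^{2r},\qquad I_n=\kappa r\beta^{r-1}J_r\Big(\frac1{n+1}\Big).$$

Fix $\varepsilon>0$. If every $H_j$ is at least $\bar aT/\varepsilon$, then $Q_j\le(1+\varepsilon)H_j$ for every $j$, and so
$$\sum_{j=1}^n\xi_j\ge\frac{I_nx^{2r}}{1+\varepsilon}. \tag{A.8}$$
Otherwise, some $Q_j$ is at most $\bar aT(1+1/\varepsilon)$, and the corresponding $\xi_j$ is at least a constant multiple of $x^2$. Since $r<1$, (A.8) again holds once $x$ exceeds a deterministic constant.

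By (A.7), (A.8) and Markov's inequality,
$$\limsup_{x\to\infty}x^{-2r}\log\mathbb P(R>x)\le-\frac{\theta I_n}{1+\varepsilon}.$$
Let $\theta\uparrow1$, $\varepsilon\downarrow0$ and $n\to\infty$, and use Lemma 3(c).

**Parts (b) and (c) for $q=2$.** Now $1/w(s,x)=\kappa s+1/(\beta x^2)$. Take $s_0$ and $x_0$ from Lemma 2(b), with $X_{T-s_0}$ unbounded above. Put $s_1=(\log x)^2/x^2$ and $L=\log(s_0/s_1)$, so that $L\sim2\log x$. Use the path
$$\bar y(s)=x_0+(x-x_0)\frac{\log(s_0/s)}L\quad\text{for }s_1\le s\le s_0,\qquad \bar y(s)=x\quad\text{for }s\le s_1.$$

We have $\frac12\int\kappa s\,\bar y'^2\,ds\le\kappa x^2/(2L)$. It remains to bound $\int(\bar y'/\bar y)^2\,ds$. On $[s_0/e,s_0]$ this integral is at most $x_0^{-1}$ times the maximum of $|\bar y'|$ there, which is $O(x)$. On $[s_1,s_0/e]$ we have $|\bar y'|/\bar y\le1/s$, so the integral is at most $1/s_1$. Both terms are $o(x^2/\log x)$.

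With $m=(1-\varepsilon)w(s,\bar y(s))$, the action is therefore at most $(1+o(1))\Psi(x)/(1-\varepsilon)$. Now (A.2) gives (b).

In the damped model, the quadratic variation accumulated before $|X|$ reaches $x$ is at most $\bar aT+\kappa^{-1}\log(1+\kappa\beta Tx^2)$. Hence (F3) gives $\log\mathbb P(R>x)\le-(1+o(1))\Psi(x)$, which proves (c). ∎

### A.5 Proof of Theorem 3

**Lemma 4.** *Let $Y$ be continuous on $[0,T]$, and let $Y_t-\mu\int_0^tV_u\,du$ be a local martingale with quadratic variation $\int_0^tV_u\,du$, where $\mu>0$. Let $y\in C^1[t_0,T)$ tend to infinity at $T$. Suppose that there is $\rho\in(0,1)$ such that, for each $t\in[t_0,T)$, we have $y'(t)\le\rho\mu V_t$ a.s. on $\{Y_t\ge y(t)\}$. Then $Y_{t_0}\le y(t_0)$ a.s.*

**Proof.** On $\{Y_{t_0}>y(t_0)\}$, let $\tau$ be the first later time at which $Y=y$. Each path of $Y$ is bounded, so $\tau<T$. Put
$$F_t=\exp\{-2(1-\rho)\mu\,(Y_t-y(t))\}.$$
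On $[t_0,\tau]$ we have $F\le1$, and the drift of $F$ is $2(1-\rho)\mu F\,(y'-\rho\mu V)\le0$. Optional stopping gives $1=\mathbb E[F_\tau\mid\mathcal F_{t_0}]\le F_{t_0}<1$ on this event. The event is therefore null. ∎

**Part (a).** Here $\Psi(x)=\kappa x/(2\sqrt\beta)$. Suppose that $\kappa<2\sqrt\beta$ and $\mathbb Ee^R<\infty$. Then Assumption 1 holds, and Theorem 2(b) gives $e^x\mathbb P(R>x)\to\infty$. This is a contradiction. The second assertion follows from Theorem 2(c).

For the remaining proofs, put $k=\kappa\sqrt\beta/2$, so that $w(s,x)=\beta x^2/(1+ks|x|)^2$.

**Part (b) for $\kappa<\sqrt\beta/2$.** Suppose that $S$ is a martingale under some $\tilde{\mathbb P}\sim\mathbb P$. The measure $d\mathbb Q=S_T\,d\tilde{\mathbb P}$ is also equivalent to $\mathbb P$. Since $dX=dS/S$, Girsanov's theorem shows that $X-\langle X\rangle$ is a local martingale under $\mathbb Q$.

Choose $\varepsilon$ so that $\rho=2\kappa/\{(1-\varepsilon)\sqrt\beta\}<1$, and let $y(t)=1/(ks)$. Then
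$$w(s,y(t))=(\kappa s)^{-2},\qquad y'(t)=\frac{2\kappa}{\sqrt\beta}\,w(s,y(t)).$$
By Lemma 2(b), for all $t$ close to $T$ we have $y'(t)\le\rho V_t$ on $\{X_t\ge y(t)\}$. This holds almost surely under both measures. Lemma 4, applied under $\mathbb Q$ with $\mu=1$, shows that $X_{t_0}$ is bounded above for all $t_0<T$ close to $T$. This contradicts Lemma 2(c).

In particular, $S$ is a positive supermartingale under $\mathbb P$ that is not a martingale, so $\mathbb ES_T<1$.

**Part (b) for $\kappa>\sqrt\beta/2$.** Now $k>\beta/4$. Put $p=\beta/(k-\beta/4)$, and for $y\ge1$ let
$$L(s,y)=\log y+p\log(1+ksy).$$
This function is increasing and concave in $y$, and $L_y\le1+p$. With $z=ksy$,
$$-L_s+w(s,y)L_y=\frac y{1+z}\Big\{-pk+\frac\beta{1+z}+\frac{p\beta z}{(1+z)^2}\Big\}\le\frac y{1+z}\Big\{\beta-p\Big(k-\frac\beta4\Big)\Big\}=0.$$

Let $\tau_n$ be the first time at which $|X|=n$. The stopped process $S^{\tau_n}$ is bounded, so $d\mathbb Q_n=S_{\tau_n\wedge T}\,d\mathbb P$ defines a probability measure. Under $\mathbb Q_n$ and before $\tau_n$, the process $Z=\sqrt{1+X^2}$ has drift
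$$V\Big(\frac XZ+\frac1{2Z^3}\Big)\le V\le\bar a+w(s,Z).$$
Here we used $X/Z\le1-1/(2Z^2)$. By (F1), $L(T-t,Z_t)$ has drift at most $(1+p)\bar a$ before $\tau_n$. Since $L(s,y)\ge\log y\geq0$,
$$\mathbb Q_n(\tau_n\le T)\log n\le L(T,1)+(1+p)\bar aT.$$
Hence $\mathbb ES_T\ge\mathbb Q_n(\tau_n>T)\to1$, and $S$ is a martingale. ∎

### A.6 Proof of Corollary 1

Choose $K>0$ with $b(v)\le K(1+v)$. By (F2), $e^{-Kt}(1+V_t)$ is a supermartingale on $[0,T+\lambda]$. Thus (4.1) gives
$$\beta_*R^2\le\lambda e^{K\lambda}(1+V_T).$$
Hence (A.1) holds with $\beta=\beta_*e^{-K\lambda}/\lambda$. Condition 3 also holds with $q=3/2$ and every $\kappa>0$. Theorem 1(a) and the negative parts of Theorem 3 were proved under (A.1), so they apply. ∎

### A.7 Proof of Theorem 4

Replacing $X$ by $-X$ if necessary, we may assume that $\mu>0$.

**Nonexistence.** Choose $\kappa'\in(\kappa,2\mu\sqrt\beta)$ and $D\ge1$ with $b(v)\le\kappa'(v+D)^{3/2}$. By (F1), the process $\sqrt{V+D}-\sqrt\beta\,Y$ has drift at most
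$$(\kappa'/2-\mu\sqrt\beta)V+\kappa'D/2\le\kappa'D/2.$$
By condition 1, it is bounded below by an integrable variable. Its terminal value is nonnegative. Thus (F2) gives $\sqrt{V_t+D}\ge\sqrt\beta\,Y_t-C$. Hence there is $x_0$ such that $V_t\ge\beta Y_t^2/2$ on $\{Y_t\ge x_0\}$.

Take $y(t)=4/(\beta\mu s)$, so that $y'=\beta\mu y^2/4$. Lemma 4 with $\rho=1/2$ shows that $Y_{t_0}$ is bounded above for all $t_0<T$ close to $T$. Since $Y\ge X$ and $V_T\ge c$, this contradicts Lemma 2(a).

**Existence.** Put $\vartheta=2\mu\sqrt\beta/\kappa<1$. For $y\ge0$, define $\zeta=\zeta(s,y)\geq0$ by
$$y=F(s,\zeta):=(1-\vartheta)\zeta+\frac{\vartheta\zeta}{1+ks\zeta}.$$
Direct calculation gives
$$1-\vartheta\le F_\zeta\le1,\qquad|\zeta F_{\zeta\zeta}|\le2,\qquad F_s=-\mu\,w(s,\zeta).$$
It follows that
$$\zeta\ge y,\qquad 0<\zeta_y\le C,\qquad|\zeta\zeta_{yy}|\le C,\qquad\zeta_s=\mu\,w(s,\zeta)\,\zeta_y.$$

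Define $v(s,y)=w(s,\zeta(s,|y|))$ and $H(s,y)=\zeta(s,|y|)^2$ for $y\in\mathbb R$. Both functions are $C^{1,2}$, because their $y$-derivatives vanish at $y=0$. Moreover, $y^2\le H$ and $v\le\beta H$. By (A.4),
$$|v_y|\le C\sqrt v,\qquad|H_y|\le C\sqrt H,\qquad v_{yy}\le C,\qquad H_{yy}\le C,$$
and
$$-v_s+\mu vv_y\le\kappa v^{3/2},\qquad-H_s+\mu vH_y\le0.$$
The last two relations are equalities for $y\ge0$. For $y<0$, the $y$-derivatives change sign and become negative, which gives the inequalities.

Consider the equation
$$dY_t=\mu V_t\,dt+\sqrt{V_t}\,dB_t,\qquad V_t=c+v(T-t,Y_t),\qquad Y_0=0.$$
Its coefficients are locally Lipschitz. The drift of $H(T-t,Y_t)$ is at most
$$\mu c|H_y|+CV\le C(1+H).$$
Localization and Gronwall's inequality show that the solution does not explode on $[0,T]$ and that $\sup_t\mathbb EH(T-t,Y_t)<\infty$. Hence condition 1 holds.

The drift of $V$ is at most $\kappa V^{3/2}+C(1+V)$, which gives condition 3. Finally, $\zeta(0,y)=y$, so $V_T=c+\beta Y_T^2$. ∎

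## References

Andersen, L. B. G. and Piterbarg, V. V. (2007). Moment explosions in stochastic volatility models. *Finance and Stochastics*, 11, 29–50.

Bally, V., Fernández, B. and Meda, A. (2011). Estimates for the probability that Itô processes remain near a path. *Stochastic Processes and their Applications*, 121, 2087–2113.

Blanc, P., Chicheportiche, R. and Bouchaud, J.-P. (2014). The fine structure of volatility feedback II: Overnight and intra-day effects. *Physica A*, 402, 58–75.

Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. *Journal of Econometrics*, 31, 307–327.

Carr, P. and Willems, S. (2019). A lognormal type stochastic volatility model with quadratic drift. arXiv:1908.07417.

Chen, X., Hansen, P. R. and Tong, C. (2026). Split-session cluster GARCH for overnight and intraday returns: The role of tail heterogeneity. arXiv:2607.03669.

Cox, A. M. G. and Hobson, D. G. (2005). Local martingales, bubbles and option prices. *Finance and Stochastics*, 9, 477–492.

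El Karoui, N., Jeanblanc-Picqué, M. and Shreve, S. E. (1998). Robustness of the Black and Scholes formula. *Mathematical Finance*, 8, 93–126.

El Karoui, N., Peng, S. and Quenez, M. C. (1997). Backward stochastic differential equations in finance. *Mathematical Finance*, 7, 1–71.

Engle, R. F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. *Econometrica*, 50, 987–1007.

Freidlin, M. I. and Wentzell, A. D. (1998). *Random Perturbations of Dynamical Systems*, 2nd edition. Springer.

Guyon, J., Jeannin, T. and Jourdain, B. (2026). The martingale property in Volterra volatility models. arXiv:2610.32684.

Hajek, B. (1985). Mean stochastic comparison of diffusions. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 68, 315–329.

Kim, D., Shin, M. and Wang, Y. (2023). Overnight GARCH-Itô volatility models. *Journal of Business & Economic Statistics*, 41, 1215–1227. arXiv:2102.13467.

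Kim, D. and Wang, Y. (2016). Unified discrete-time and continuous-time models and statistical inferences for merged low-frequency and high-frequency financial data. *Journal of Econometrics*, 194, 220–230.

Linton, O. and Wu, J. (2020). A coupled component DCS-EGARCH model for intraday and overnight volatility. *Journal of Econometrics*, 217, 176–201.

Lions, P.-L. and Musiela, M. (2007). Correlations and bounds for stochastic volatility models. *Annales de l'Institut Henri Poincaré C*, 24, 1–16.

Mijatović, A. and Urusov, M. (2012). On the martingale property of certain local martingales. *Probability Theory and Related Fields*, 152, 1–30.

Sepp, A. and Rakhmonov, P. (2026). Rough log-normal stochastic volatility with quadratic drift: Second-moment stability and the martingale property under positive correlation. arXiv:2611.32791.

Sin, C. A. (1998). Complications with stochastic volatility models. *Advances in Applied Probability*, 30, 256–268.

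Song, X., Kim, D., Yuan, H., Cui, X., Lu, Z., Zhou, Y. and Wang, Y. (2021). Volatility analysis with realized GARCH-Itô models. *Journal of Econometrics*, 222, 393–410.
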